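# Sharp Limits on Experience Replay in Tabular Minimax Q Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*— Without replay, tabular minimax Q learning converges against every opponent under the Robbins–Monro conditions. Zhu and Zhao state the same guarantee with experience replay. We show that its truth depends on the replay rule. We consider rules whose draws are independent of the data and across steps, and that do not confine themselves to finitely many samples. There are three main results. 1) With a common deterministic learning rate, the guarantee holds for all square-summable rate sequences if and only if each sample's replay probabilities are square summable over time, uniformly in the sample. 2) With single-sample updates and the usual count-based rates, the replay order matters. A predetermined schedule keeps the guarantee if and only if its reuse, its backward length, and its binary-search depth are all finite. For uniform sampling from a memory with predetermined evictions, bounded expected reuse is the exact condition. 3) With these rates, if a predetermined schedule uses every sample exactly once and has unbounded backward length, an opponent can make an ϵ-greedy learner converge almost surely to a wrong policy in a four-state game. For polynomial count-based rates and predetermined schedules with bounded reuse, we also find the sharp polylogarithmic number of updates that restores convergence.**

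***Index Terms*— Experience replay, Littlestone dimension, Markov game, minimax Q learning, stochastic approximation, zero sum.**

## I. Introduction

A two-player zero-sum Markov game (TZMG) models sequential decisions against an adversary [1]. Minimax Q learning estimates the equilibrium of such a game from play [2]. Its classical convergence theorem needs no stationarity or mixing. It suffices that the learning rates of each table entry have an infinite sum and a finite sum of squares [3], [4]. This generality matters in games, where the opponent chooses part of the data and may react to everything it has seen.

Experience replay updates the table with stored transitions [5], [6]. Zhu and Zhao [7] built it into their minimax Q network (M2QN) algorithm. Their Theorem 3 states that tabular M2QN converges under the same two conditions, and it names no sampling rule. Its proof takes the expectation of a replayed target as if the next state were drawn afresh. However, a stored next state already belongs to the past. It may have influenced both the table and the opponent's later moves.

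Other analyses of replay treat particular rules. Szlak and Shamir [8] prove convergence with count-based rates when online updates alternate with uniform replay of the whole history. Their rate assumes a covering time. They also give sufficient conditions for replay weights that depend on the content of a transition [9]. Di-Castro Shashua *et al.* [10] analyze uniform sampling from a first-in first-out (FIFO) memory of fixed size under ergodicity. Agarwal *et al.* [11] obtain strong guarantees for backward replay under a fixed, mixing behavior policy; see also [12]. To our knowledge, no earlier work gives a necessary and sufficient condition on the rule under arbitrary adaptive play.

In this article, we give such conditions for the two common kinds of learning rate. When the rate depends only on time, one norm of the replay probabilities decides convergence. This proves the conclusion of [7, Th. 3] for uniform sampling from FIFO memories of any size, and refutes it for other rules. When the rate depends on update counts, a predetermined schedule can fail in exactly three ways. One of them is backward replay over growing blocks, even if no sample is ever reused.

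The count-based analysis borrows from online learning. We use Littlestone's mistake bound [13], the experts of Ben-David *et al.* [14], and the binary-search attack of Ben-Eliezer and Yogev [15]. The Littlestone dimension is known to govern uniform laws of large numbers for adaptive data [16], [17]. Those laws normalize by the size of the whole sample. A learner normalizes by the number of updates made so far, and this creates a further obstruction. Backward replay has search depth two and can still fail.

Section II sets up the problem. Sections III and IV treat the two kinds of learning rate. Section V applies the criteria to examples, and Section VI discusses limitations. The Appendix lists the martingale facts (A1)–(A3) that we use.

## II. Preliminary

### A. Game and Algorithm

Consider a finite TZMG with deterministic reward $\mathcal R$, transition law $\mathcal P$, and discount $\gamma\in(0,1)$. Action sets may depend on the state. A *triple* $z=(s,a,o)$ consists of a state, an action of the maximizing learner, and an action of the opponent. The minimax values satisfy
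$$Q^*(z)=\mathcal R(z)+\gamma\sum_{s'}\mathcal P(s'|z)V^*(s'),\qquad V^*(s)=\max_\pi\min_o\sum_a\pi(a)Q^*(s,a,o).$$

At step $t=1,2,\dots$, the players produce a triple $z_t$, using the entire past in any way. Then $s_{t+1}\sim\mathcal P(\cdot|z_t)$ is drawn. We call $(z_t,s_{t+1})$ *sample $t$*.

A *replay rule* next fills $m$ minibatch slots with indices in $\{1,\dots,t\}$. Slots may stay empty. The minibatch has a prescribed law and is independent of everything before it. The players know the rule but not its future random draws. Let $c_t(k)$ be the fraction of slots that hold $k$, and put
$$K(t,k)=\mathbb E\,c_t(k),\qquad K_k=K(\cdot,k),\qquad \Lambda_q=\sup_k\|K_k\|_q .$$

The tabular M2QN update is
$$Q_t(z)=Q_{t-1}(z)+\alpha_t(z)\sum_{k:\,z_k=z}c_t(k)\big(y_{t,k}-Q_{t-1}(z)\big),\tag{1}$$
$$y_{t,k}=\mathcal R(z_k)+\gamma\min_o\sum_a\pi_{\rm eval}(a|s_{k+1})\,Q_{\rm target}(s_{k+1},a,o).$$
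The current table is copied to $Q_{\rm target}$ every $T$ steps and to $Q_{\rm eval}$ every $nT$ steps. The policy $\pi_{\rm eval}$ is minimax for $Q_{\rm eval}$. All our results hold for every fixed $T$ and $n$.

A rule that stops reading new data can satisfy a convergence theorem vacuously. We exclude this throughout.

*Assumption 1:* For every $k$, $\limsup_t\sum_{j>k}K(t,j)>0$.

### B. Learning Rates and Safe Rules

We study two kinds of learning rate.

1) *Clock rates:* $\alpha_t(z)=\alpha_t\in(0,1)$ is deterministic, and $\alpha\in\ell^p$ for a given $1<p<\infty$.
2) *Count rates:* $m=1$ and $\alpha_t(z)=\eta_{N_t(z)}$, where $N_t(z)$ counts the updates of $z$ through step $t$. The sequence $\eta_j\in(0,1]$ is nonincreasing, and $c/j\le\eta_j\le Cj^{-\omega}$ for some $c,C>0$ and $\omega>1/2$.

Let $\beta_t(z)=\alpha_t(z)\sum_{k:z_k=z}c_t(k)$, and define the event
$$\mathcal E=\Big\{\sum_t\beta_t(z)=\infty\text{ for every }z\Big\}.$$

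*Definition 1 (Safe Rule):* A replay rule is *safe* for given rates if $Q_t\to Q^*$ almost surely (a.s.) on $\mathcal E$, for every finite game, initial table, and behavior of the players.

For $p=2$ and for count rates, $\sum_t\beta_t(z)^2<\infty$ holds automatically. The rate used in [7] is $1-\prod_t(1-\beta_t(z))$ over a period of $T$ steps. It lies between the maximum and the sum of these $T$ rates. Hence, in both cases, $\mathcal E$ is exactly hypothesis (5) of [7, Th. 3].

### C. Reduction to the Replayed Noise

As in [18], we measure noise at the solution:
$$\xi_k=\mathcal R(z_k)+\gamma V^*(s_{k+1})-Q^*(z_k).$$
It has mean zero given everything before $s_{k+1}$ is drawn. By scaling, assume $|\xi_k|\le1$. For a fixed $z$, write $\chi_k=\mathbf 1\{z_k=z\}$ and
$$g_t=\sum_kc_t(k)\chi_k\xi_k,\qquad b_t=\sum_kc_t(k)\chi_k,\qquad W_t=(1-\beta_t)W_{t-1}+\alpha_tg_t,$$
with $W_0=0$. Let $\bar g_t$ and $\bar b_t$ be the same sums with $K(t,k)$ in place of $c_t(k)$. The next lemma is pathwise, and (2) is a condition of Kushner–Clark type [19].

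*Lemma 1:* Consider a path in $\mathcal E$ on which every $\beta_t(z)$ tends to zero.

(a) We have $W_t\to0$ if, for every $\delta>0$ and both signs,
$$\limsup_{u\to\infty}\ \sup_{v\ge u}\ \sum_{t=u}^v\alpha_t(\pm g_t-\delta b_t)\le0.\tag{2}$$

(b) If $W_t\to0$ for every $z$, then $Q_t\to Q^*$.

*Proof:* Since $\sum\beta_t=\infty$, an eventual inequality $Y_t\le(1-\beta_t)Y_{t-1}+\beta_tc$ implies $\limsup Y_t\le c$.

(a) Start $U_t=\max\{0,U_{t-1}+\alpha_t(g_t-\delta b_t)\}$ from zero at a late step. By (2), $0\le U_t\le\delta$ from then on. The difference $Y_t=W_t-U_t$ satisfies $Y_t\le(1-\beta_t)Y_{t-1}+\beta_t\delta$. Thus $\limsup W_t\le2\delta$. The other sign is symmetric.

(b) By (1), $\|Q_t\|_\infty\le\max\{\|Q_0\|_\infty,\|\mathcal R\|_\infty/(1-\gamma)\}$. Hence $Q_t-Q_{t-1}\to0$, and both stored tables are within $o(1)$ of $Q_{t-1}$. The value of a matrix game is nonexpansive in its entries, so
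$$|y_{t,k}-Q^*(z_k)-\xi_k|\le\gamma\|Q_{t-1}-Q^*\|_\infty+o(1).$$
Therefore $Y_t=|Q_t(z)-Q^*(z)-W_t|$ satisfies
$$Y_t\le(1-\beta_t)Y_{t-1}+\beta_t\big(\gamma\|Q_{t-1}-Q^*\|_\infty+o(1)\big).$$
The finite number $\limsup\|Q_t-Q^*\|_\infty$ is thus at most $\gamma$ times itself, and it vanishes. ■

### D. The Coin Game

Most of our counterexamples use one game with two states, *home* and *prize*. The learner has a single action. At home, the opponent has three actions, all with reward zero:

- *wait* stays at home;
- *jump* moves to prize;
- *toss* moves to prize with probability $1/2$ (heads) and otherwise stays at home.

The only triple at prize is *pay*, which gives reward 1 and returns home. Thus $V^*(\text{home})=0$ and $Q^*(\text{toss})=\gamma/2$.

Play starts at home with $Q_0=0$. By induction, $Q_t\ge0$ and $Q_t(\text{wait})=0$, so the estimated value of home is always zero. If $Q_t\to Q^*$, the target of a replayed toss is therefore $\gamma+o(1)$ for heads and zero for tails.

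The opponent can *place* any prescribed triples at indices $k\ge2$ that are at least three apart. It places pay at $k$ by jumping at $k-1$, and it waits whenever it has nothing to do. It can also toss at index 1. No unplanned toss occurs.

## III. Replay With Clock Rates

### A. A Maximal Inequality

Replay rearranges the noise, so its partial sums are no longer martingales. We control them by dyadic chaining, with time measured by $\sum\alpha_t^p$. Let $1/p+1/q=1$.

*Lemma 2:* Let $x_k$ be bounded and adapted to a filtration $(\mathcal F_k)$. Suppose that $\mathbb E[e^{\lambda x_k}|\mathcal F_{k-1}]\le1$ for $0\le\lambda\le\lambda_0$, where $\lambda_0>0$. Let $K\ge0$ be deterministic, with $K(t,k)=0$ for $k>t$ and $0<\Lambda_q<\infty$. For every positive $\alpha\in\ell^p$, a.s.,
$$\limsup_{u\to\infty}\ \sup_{v\ge u}\ \sum_{t=u}^v\alpha_t\sum_kK(t,k)x_k\le0 .$$

*Proof:* Fix $t_0$ and put $H=\sum_{t\ge t_0}\alpha_t^p$. Tile $[0,H)$ by consecutive intervals $U_t$ of length $\alpha_t^p$, for $t\ge t_0$. For an interval $J$ with $\sup J<H$, define
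$$f_t=\frac{|J\cap U_t|}{|U_t|},\qquad w_k=\sum_tf_t\alpha_tK(t,k),\qquad X(J)=\sum_kw_kx_k .$$
These sums are finite. Hölder's inequality and $f_t^p\le f_t$ give $0\le w_k\le\Lambda_q|J|^{1/p}$. The weights are deterministic, so successive conditioning gives
$$\mathbb E\exp\Big(\frac{\lambda_0X(J)}{\Lambda_q|J|^{1/p}}\Big)\le1 .$$

Divide $[0,H)$ into $2^l$ equal intervals. Let $Z_l$ be the maximum of zero and the values of $X$ on all but the last of them. Bounding the exponential of a maximum by a sum and using Jensen's inequality, we get
$$\mathbb EZ_l\le\lambda_0^{-1}\Lambda_q(H2^{-l})^{1/p}\,l\ln2 .$$

Up to endpoints, $J=U_u\cup\dots\cup U_v$ is a disjoint union of dyadic intervals. At most two come from each level, and none is the last of its level. On $J$, the set function $X$ is the integral of a step function. Hence $X(J)\le2\sum_lZ_l$.

The positive part of the supremum over $t_0\le u\le v$ therefore has mean $O(H^{1/p})$. It is nonincreasing in $t_0$, and $H\to0$ as $t_0\to\infty$. So it tends to zero a.s. ■

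### B. The Exact Criterion

*Theorem 1:* A replay rule satisfying Assumption 1 is safe for all clock rates in $\ell^p$ if and only if $\Lambda_q<\infty$. For square-summable rates, the condition is
$$\sup_k\sum_tK(t,k)^2<\infty.\tag{3}$$
If $\Lambda_q=\infty$, there are a clock rate in $\ell^p$ and an opponent in the coin game such that, a.s., $\mathcal E$ holds and $Q_t\not\to Q^*$.

*Proof:* Suppose $\Lambda_q<\infty$. Fix $z$, a sign, and $\delta\le1/2$. Define
$$x_k=\chi_k(\pm\xi_k-\delta),\qquad d_t=(\pm g_t-2\delta b_t)-(\pm\bar g_t-2\delta\bar b_t).$$
Then
$$\pm g_t-2\delta b_t=\sum_kK(t,k)x_k+(d_t-\delta\bar b_t).\tag{4}$$

We use $e^y\le1+y+y^2$ for $|y|\le1$. It shows that $x_k$ satisfies the hypothesis of Lemma 2 with $\lambda_0=\delta$. Given everything before minibatch $t$, the variable $d_t$ has mean zero, absolute value at most 4, and variance at most $4\bar b_t$. So $d_t-\delta\bar b_t$ satisfies the hypothesis with $\lambda_0=\delta/4$.

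Apply Lemma 2 to the first term of (4) with the matrix $K$, and to the second with the identity matrix. Taking all small rational $\delta$ gives (2) a.s. Lemma 1 proves safety.

Now suppose $\Lambda_q=\infty$. For a fixed set $A$ of indices, the variables $\alpha_t\sum_{k\in A}c_t(k)$ are independent and lie in $[0,1]$. By (A3), their sum is a.s. infinite if $\sum_{k\in A}\langle\alpha,K_k\rangle=\infty$. This will verify $\mathcal E$ in both of the following cases.

*Case 1: $\|K_{k_0}\|_q=\infty$ for some $k_0$.* By duality, there is $\alpha^0\ge0$ with $\|\alpha^0\|_p\le1/4$ and $\langle\alpha^0,K_{k_0}\rangle=\infty$.

By Assumption 1, $\sum_{j>k}K_j\notin\ell^q$ for every $k$. Thus, for $i\ge1$, there is a finitely supported $\alpha^i\ge0$ with $\|\alpha^i\|_p\le2^{-i-2}$ and $\sum_{j>k}\langle\alpha^i,K_j\rangle\ge3$. One residue class modulo 3 gives a finite set $A_i$ with $\sum_{j\in A_i}\langle\alpha^i,K_j\rangle\ge1$. Choose these sets successively, so that $k_0$ and all their members are at least three apart.

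Take $\alpha_t=2^{-t-2}+\sum_{i\ge0}\alpha^i_t$. The opponent tosses only at $k_0$. It places wait, jump, and pay on the sets $A_i$ in rotation. Then $\mathcal E$ holds a.s. If $Q_t\to Q^*$, the targets of toss tend to 0 or to $\gamma$, and so does $Q_t(\text{toss})$. This is a contradiction.

*Case 2: The norms $\|K_k\|_q$ are finite but unbounded.* Choose successively indices $k_i\ge2$, at least three apart, and vectors $\alpha^i\ge0$ supported in $J_i=[k_i,k_{i+1})$, such that
$$\langle\alpha^i,K_{k_i}\rangle=1,\qquad\|\alpha^i\|_p\le2^{-i-2},\qquad\sum_{j<i}\langle\alpha^i,K_{k_j}\rangle\le2^{-i}.$$
This is possible because a large $\|K_{k_i}\|_q$ allows a finitely supported $\alpha^i$ of arbitrarily small norm. The third condition then follows from Hölder's inequality.

Take $\alpha_t=2^{-t-2}+\sum_{i\ge1}\alpha^i_t$, and place the four triples at the indices $k_i$ in rotation. Again $\mathcal E$ holds a.s. The weight $\sum_{t\in J_i}\alpha_tc_t(k_i)$ has mean $1+o(1)$ and variance $O(2^{-i})$, so it tends to 1 a.s. The weight given to $k_1,\dots,k_{i-1}$ during $J_i$ has summable means, so it tends to zero a.s.

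If $Q_t\to Q^*$, then (1) shows that $Q_t(\text{toss})$ changes by $\pm\gamma/2+o(1)$ across every $J_i$ that begins with a toss. This contradicts convergence. ■

*Corollary 1:* If $K(t,k)$ is nondecreasing in $k\le t$, the rule is safe for all clock rates. This includes uniform sampling from the latest $M_t$ samples, for any deterministic $1\le M_t\le t$.

*Proof:* Here $K(t,k)\le1/(t-k+1)$, so $\Lambda_q^q\le\sum_jj^{-q}$. ■

Thus the conclusion of [7, Th. 3] is correct in its most natural reading. Condition (3) says exactly how far it extends among our rules. The condition is unaffected by the order in which samples are replayed. With count rates, that order becomes decisive.

## IV. Replay With Count Rates

### A. Two Reductions

Fix any count rates. Now $\mathcal E$ means that every triple is updated infinitely often. Let $S_j$ be the sum of the noises used in the first $j$ updates of a triple.

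*Lemma 3:* The following statements hold on $\mathcal E$.

(a) If $S_j=O(j^\theta)$ for every triple and every $\theta>1/2$, then $Q_t\to Q^*$.

(b) In the coin game, $Q_t\to Q^*$ implies that the fraction of heads among the replayed tosses, counted with repetition, tends to $1/2$.

*Proof:* (a) Take $\theta<\omega$. Then $\eta_jS_j\to0$, and
$$\sum_j(\eta_j-\eta_{j+1})j^\theta\le\sum_j\eta_j\big(j^\theta-(j-1)^\theta\big)<\infty.$$
Summation by parts shows that $\sum_t\alpha_tg_t=\sum_j\eta_j(S_j-S_{j-1})$ converges. This gives (2), and Lemma 1 applies.

(b) Let $e_j\to0$ be the error of the toss entry after its $j$th update. By (1),
$$S_j-S_{j-1}=(e_j-e_{j-1})/\eta_j+o(1).$$
Since $1/\eta_j$ increases to infinity, summation by parts gives $S_j=o(1/\eta_j)+o(j)=o(j)$. The noise is $\gamma/2$ for heads and $-\gamma/2$ for tails. ■

*Lemma 4:* If $\Lambda_1=\infty$, there is an opponent in the coin game such that, a.s., $\mathcal E$ holds and $Q_t\not\to Q^*$.

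*Proof:* Let $\mu_k=\|K_k\|_1$ be the expected number of uses of sample $k$. If some $\mu_k$ is infinite, toss only at that index. Place the other triples as in Case 1 above, on finite sets whose expected number of uses is at least 1. Then $\mathcal E$ holds a.s., and the fraction of heads is 0 or 1.

Otherwise, choose indices $k_i\ge2$, at least three apart, with $\mu_{k_i}\ge2^i(1+\sum_{j<i}\mu_{k_j})$. Take $k_{i+1}$ so late that at least half of $\mu_{k_i}$ accrues before it. Place the four triples in rotation. Use counts are sums of independent indicators. By Chebyshev's inequality and Borel–Cantelli, a.s. for all large $i$, sample $k_i$ is used at least $\mu_{k_i}/4$ times before step $k_{i+1}$, and at most $2\mu_{k_i}$ times in total. So $\mathcal E$ holds, and the fraction of heads approaches $\{0,1\}$ along a subsequence. Lemma 3(b) finishes both cases. ■

### B. Predetermined Schedules

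A *schedule* is a replay rule without randomness. Let $\tau_l(k)$ be the step at which sample $k$ is used for the $l$th time, if there is one.

*Definition 2 (Three Schedule Parameters):*

1) The *reuse* $L$ is the supremum of the number of uses of a sample.
2) A *reversal* is a sequence $k_1<\dots<k_r$ with $\tau_1(k_1)>\dots>\tau_1(k_r)$. The *backward length* $B$ is the supremum of such $r$.
3) A *search tree* for $\tau_l$ is a complete binary tree of sample indices in which each child is larger than its parent. For each node $k$, the time $\tau_l$ is smaller than $\tau_l(k)$ throughout the left subtree, and larger throughout the right subtree. The *search depth* $D$ is the supremum of the number of levels, over all $l$ and all such trees.

The search depth is a Littlestone dimension in which the queries must respect arrival order.

*Theorem 2:* For any count rates, a schedule satisfying Assumption 1 is safe if and only if $L$, $B$, and $D$ are all finite. Otherwise, there is an opponent in the coin game such that, a.s., $\mathcal E$ holds and $Q_t\not\to Q^*$.

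*Proof:* **Sufficiency.** Group the used samples by the length of the longest reversal that ends at them, as in [20]. This gives at most $B$ classes, and $\tau_1$ is increasing on each.

Fix a class, a triple $z$, and $l\le L$. Let $\kappa_1<\kappa_2<\cdots$ be the indices in the class at which $z$ occurs and $\tau_l$ is defined. Those used at least once by step $t$ form an initial segment $\kappa_1,\dots,\kappa_v$, with $v\le N_t(z)$. Their $l$th uses contribute the noise
$$A(t)=\sum_{i\le v}\mathbf 1\{\tau_l(\kappa_i)\le t\}\,\xi_{\kappa_i}.\tag{5}$$
A union bound over $t$ is unavailable, because $t$ can be arbitrarily large compared with $v$. We instead generate all the indicators in (5) by a few predictable procedures, following [13] and [14].

For an open interval $J$, let $d(k,J)\le D$ be the largest depth of a search tree for $\tau_l$ with all indices at least $k$ and all times in $J$. If $\tau_l(k)\in J$, this time splits $J$ into an open left part $J^-$ and an open right part $J^+$. Two trees of equal depth in these parts can be joined under $k$. Therefore
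$$\min\{d(k+1,J^-),\,d(k+1,J^+)\}\le d(k,J)-1.\tag{6}$$

Each set $F\subseteq\{1,\dots,v\}$ defines a procedure. It starts with $J=(0,\infty)$ and processes $\kappa_1,\dots,\kappa_v$ in order.

- If $\tau_l(\kappa_i)\notin J$, it outputs 1 when this time lies to the left of $J$, and 0 otherwise.
- If $\tau_l(\kappa_i)\in J$, it picks the part with the larger $d(\kappa_i+1,\cdot)$, with ties going left. If $i\in F$, it switches to the other part. It replaces $J$ by the resulting part, and outputs 1 exactly when that part is $J^+$.

Given $t$ and the path, let $F$ contain just the switches needed to keep $t+1/2$ in $J$. The outputs are then the indicators in (5). The depth $d$ never increases during the procedure, and by (6) each switch lowers it. Hence $|F|\le D$. There are at most $(v+1)^D$ such sets.

For fixed $F$ and $v$, each output is determined before the corresponding next state is drawn. By (A1), the selected noise exceeds $\sqrt{2(D+2)v\ln(v+1)}$ in absolute value with probability at most $2(v+1)^{-D-2}$. Take a union bound over $F$ and apply Borel–Cantelli. There is an a.s. finite constant $C'$ such that $|A(t)|\le C'\sqrt{v\ln(v+1)}$ for all $t$. Summing over the at most $BL$ choices of class and $l$ gives $S_j=O(\sqrt{j\ln(j+1)})$. Lemma 3(a) proves safety.

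**Necessity.** Lemma 4 covers $L=\infty$, so assume $L<\infty$. The opponent works in stages. In each stage, it places each of the four triples at an index that will be used. This ensures $\mathcal E$. It then makes one attack and waits until all tosses so far have had their last use. Let $N_0\ge1$ bound the total number of uses of the tosses made before the attack.

*If $B=\infty$,* put $r=3N_0$. Dropping an initial part of a long reversal and keeping every third member gives a reversal of length $r2^r$ in the future, with gaps of at least three. The opponent tosses at these indices and stops as soon as it sees $r$ consecutive heads. It succeeds with probability at least $1-(1-2^{-r})^{2^r}>1/2$.

Consider the step at which the earliest sample of this run is first used. All $r$ samples of the run have been used by then, and no other toss of the attack has. The fraction of heads is at least $r/(r+N_0)=3/4$.

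*If $D=\infty$,* put $d=4N_0$. Passing to a subtree of a deep search tree and keeping every third level gives a search tree of depth $d$ for some $\tau_l$. It lies in the future, with gaps of at least three along each path. The opponent tosses at the root. It moves to the right child after heads and to the left child after tails, and continues for $d$ tosses. Along this path, every head has a smaller $\tau_l$ than every tail.

With probability at least $1/2$, the number $h$ of heads is at least $d/2$. Consider the largest $\tau_l$ among the heads. By that step, each head has been used at least $l$ times and each tail at most $l-1$ times. Replayed heads therefore outnumber replayed tails by at least
$$lh-(l-1)(d-h)-N_0\ge h-N_0\ge d/4 .$$
There have been at most $(L+1)d$ replayed tosses. The fraction of heads is thus at least $1/2+1/(8L+8)$.

In either case, every attack succeeds with conditional probability at least $1/2$. By (A3), infinitely many succeed. Lemma 3(b) rules out convergence. ■

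*Corollary 2:* Suppose a schedule uses each sample at most once. It is safe for count rates if and only if the used samples can be divided among finitely many queues, each replayed in arrival order.

*Proof:* The leftmost path of a search tree is now a reversal, so $D\le B$. The partition in the proof of Theorem 2 gives $B$ queues. Conversely, a reversal meets each queue at most once. ■

A basic unsafe example replays each block $[2^b,2^{b+1})$ backward as soon as it is complete:
$$\text{at step }t\in[2^{b+1},\,3\cdot2^b),\ \text{ use sample }2^{b+2}-1-t\qquad(b\ge0).\tag{7}$$
The remaining steps are idle.

### C. Convergence to a Wrong Policy

The attacks above corrupt one entry at rare times. An opponent can also arrange for a second entry to learn almost entirely at those times. The error then becomes permanent.

*Theorem 3:* For each $\gamma\in(0,1)$, there is a four-state game with the following property. Take any count rates and any schedule that uses every sample exactly once and has $B=\infty$. Let the learner start from $Q_0=0$ and play ϵ-greedily with a fixed $\epsilon>0$. Then there is an opponent such that, a.s., $\mathcal E$ holds and the learned policy is eventually constant and loses $\gamma^2/4$ at one state.

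*Proof:* The game starts at home and is given below.

| State | Who chooses | Action | Reward | Next state |
|---|---|---|---|---|
| home | opponent | one action per destination | 0 | home, choice, or coin |
| choice | learner | gamble | 0 | coin |
| choice | learner | sure | $3\gamma^2/4$ | home |
| coin | opponent | toss | 0 | prize or home, equally likely |
| coin | opponent | leave | 1 | home |
| prize | neither | pay | 1 | home |

Here $Q^*(\text{gamble})=\gamma^2/2$ and $Q^*(\text{sure})=3\gamma^2/4$. As before, the estimated value of home is always zero. On $\mathcal E$, the entries sure, leave, and pay therefore converge to their true values. We make $Q_t(\text{gamble})$ converge to $\gamma^2$.

Stage $i$ begins after the opponent has stayed at home for at least one step and all earlier tosses and gambles have been replayed. Let $N$ bound their update counts. Choose $r$ with $\sum_{j=N+1}^{N+r}\eta_j\ge i$. Then choose integers $G_1,G_2,\ldots\ge r$ with
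$$(G_1+\dots+G_{e-1})\,\eta_{G_e}\le1/i\qquad\text{for all }e.\tag{8}$$

The opponent uses the successive indices of a future reversal with gaps of at least three. In attempt $e=1,2,\dots$, it visits choice at these indices until the learner has gambled $G_e$ times. After each gamble, it plays leave. It then tosses at the next $r$ indices. If all these tosses are heads, the stage succeeds and the attempts stop.

Each visit to choice yields a gamble with conditional probability at least $\epsilon/2$. Each attempt succeeds with probability $2^{-r}$. So the number of indices needed has a tail bound that does not depend on the reversal. Choose the reversal so long that it runs out with probability at most $2^{-i}$. If it does run out, end the stage. Almost surely, all but finitely many stages succeed. Every triple then occurs infinitely often, so $\mathcal E$ holds.

Consider a late stage that succeeds at attempt $e$. Its tosses and gambles are replayed in reverse order. Below, $o(1)$ refers to $i\to\infty$.

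1) The $r$ heads come first. Their rates sum to at least $i$, so they bring $Q(\text{toss})$ to $\gamma+o(1)$.
2) The last $G_e$ gambles come next, with no toss between them. All but at most the first $T$ have target $\gamma^2+o(1)$, and those $T$ have total rate $o(1)$. The rates of this batch sum to at least $i$, so it brings $Q(\text{gamble})$ to $\gamma^2+o(1)$.
3) By (8), the remaining gambles have total rate at most $1/i$. They change the entry by $o(1)$.

Thus every late stage ends, and the next begins, with $Q(\text{gamble})=\gamma^2+o(1)$. Items 2) and 3) then show that the entry stays within $o(1)$ of $\gamma^2$ throughout the stage. The greedy policy eventually gambles forever, and it loses $\gamma^2/4$ at choice. ■

### D. Uniform Sampling From a Memory

Uniform sampling removes both obstructions that come from order. Let $\mathcal D_t\subseteq\mathcal D_{t-1}\cup\{t\}$ be predetermined nonempty memories for $t\ge1$, with $\mathcal D_0=\emptyset$. Evictions may occur in any order. Assumption 1 says that infinitely many samples are admitted.

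*Theorem 4:* For any count rates, uniform sampling from such memories is safe if and only if
$$\Lambda_1=\sup_k\sum_{t:\,k\in\mathcal D_t}\frac1{|\mathcal D_t|}<\infty .$$

*Proof:* Lemma 4 gives necessity. For sufficiency, put $\sigma(t)=\sum_{u\le t}1/|\mathcal D_u|$ and $\mu_k=\|K_k\|_1$. Sample $k$ is stored during an interval of steps, possibly empty, that starts at $k$. Hence
$$\sum_{u\le t}K(u,k)=\int_0^{\Lambda_1}\mathbf 1\{\mu_k>x\}\,\mathbf 1\{\sigma(k-1)<\sigma(t)-x\}\,dx.\tag{9}$$

Fix $z$ and $\theta\in(1/2,1)$. For each $x$, list in arrival order the samples with $\chi_k=1$ and $\mu_k>x$. The second indicator in (9) selects an initial segment of this list, say of length $v_x(t)$. Let $C_x$ be the supremum over $v\ge1$ of $v^{-\theta}$ times the absolute sum of the first $v$ noises in the list. By (A1),
$$\mathbb P(C_x>y)\le2\sum_v\exp(-y^2v^{2\theta-1}/2).$$
So every moment of $C_x$ is bounded uniformly in $x$.

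Put $M_t=\sum_{u\le t}\bar b_u$. By (9), $M_t=\int_0^{\Lambda_1}v_x(t)\,dx$. Hölder's inequality gives
$$\Big|\sum_{u\le t}\bar g_u\Big|\le\int_0^{\Lambda_1}C_xv_x(t)^\theta\,dx\le\Big(\int_0^{\Lambda_1}C_x^{1/(1-\theta)}dx\Big)^{1-\theta}M_t^\theta .$$
The first factor on the right is a.s. finite.

The martingale differences $g_u-\bar g_u$ and $b_u-\bar b_u$ have conditional variances at most $\bar b_u$. By (A2), their partial sums are $O(1+M_t^\theta)$. On $\mathcal E$, it follows that $N_t(z)/M_t\to1$ and $S_j=O(j^\theta)$. Lemma 3(a) applies. ■

### E. The Coverage That Restores Convergence

Our opponents play some actions very rarely. The last theorem determines how rare they must be. The logarithm has the same origin as in the Erdős–Rényi law for long runs [21].

*Theorem 5:* Let $\eta_j=j^{-\omega}$ with $1/2<\omega\le1$.

(a) For every game, behavior, and schedule with $L<\infty$, we have $Q_t\to Q^*$ a.s. on the event that $N_t(z)/(\ln t)^{1/\omega}\to\infty$ for every $z$.

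(b) For schedule (7) and any $C>0$, there is an opponent in the coin game such that, a.s., $\liminf_tN_t(z)/(\ln t)^{1/\omega}\ge C$ for every $z$, but $Q_t\not\to Q^*$.

*Proof:* (a) Take $x_k$ as in (4). For $u\le v$, the sum $\sum_{t=u}^v(\pm g_t-\delta b_t)$ is a combination of the $x_k$ with deterministic weights in $[0,L]$. By the exponential Markov inequality, it exceeds $(4L/\delta)\ln v$ with probability at most $v^{-4}$. Almost surely, this upper bound therefore holds for all large $v$ and all $u\le v$.

Suppose the $j$th update of $z$ occurs at step $v$. Then $W_v$ averages the $j$ replayed noises with weights $w_i=\eta_i\prod_{i<l\le j}(1-\eta_l)$. These weights sum to 1. They are nondecreasing in $i$, because $(i+1)^\omega-i^\omega\le1$. Thus $\pm W_v-\delta$ is a nonnegative combination of the sums above, with coefficients that total $w_j=\eta_j$. So
$$|W_v|\le\delta+(4L/\delta)\,j^{-\omega}\ln v .$$
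The last term tends to zero on the stated event. Since $\delta$ is arbitrary, Lemma 1(b) applies.

(b) Put $h_b=\lceil Cb^{1/\omega}\rceil$. In each sufficiently late block $b$, the opponent first places wait, jump, and pay $h_b$ times each. If it has tossed fewer than $h_b$ times so far, it then attacks. It tosses $h_b$ times and continues until its last $\lfloor b/2\rfloor$ tosses in the block are heads or the block ends.

The block has length $2^b$, so the success probability tends to 1. There are infinitely many attacks because $h_b\to\infty$, and infinitely many succeed by (A3). During block $b$, every update count is at least $h_{b-2}$. This gives the stated coverage.

After a successful attack, the first $\lfloor b/2\rfloor$ tosses replayed from the block are heads. Each has rate at least $(h_b+b)^{-\omega}\ge c'/b$, for a constant $c'>0$. If $Q_t\to Q^*$, these updates raise $Q_t(\text{toss})$ by at least $c'\gamma/4-o(1)$. This contradicts convergence. ■

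## V. Examples

Table I applies the criteria to eight rules with $m=1$. In the middle column, "safe" means safe for every square-summable clock rate.

**Table I. Safety of Replay Rules**

| Rule | Clock rates | Count rates |
|---|---|---|
| Uniform on the latest $M$ samples | safe | safe |
| Uniform on the latest $\lceil t/2\rceil$ samples | safe | safe |
| Uniform on all samples | safe | unsafe |
| Uniform on a history thinned to size about $t^\nu$ | safe iff $\nu>1/2$ | unsafe |
| Backward in blocks of fixed size | safe | safe |
| In order, sample $k$ used $k$ times in a row | unsafe | unsafe |
| Backward in doubling blocks, as in (7) | safe | unsafe |
| One pass in order and one in search-tree order | safe | unsafe |

### A. Uniform Memories

For the first two rules, $\Lambda_1$ is finite. For the complete history, $K(t,k)=1/t$ and $\Lambda_1=\infty$. A triple played only once is then updated infinitely often. So $\mathcal E$ does not imply infinitely many visits, contrary to the discussion after [7, Th. 3].

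The thinned memory, with $0<\nu<1$, keeps the indices $k\le t$ that are divisible by $2^{\lfloor(1-\nu)\log_2t\rfloor}$. Its size is of order $t^\nu$. Sample $2^j$ is kept at least until step $2^{j/(1-\nu)}$. Comparing with $\sum t^{-2\nu}$ shows that (3) holds exactly when $\nu>1/2$. Comparing with $\sum t^{-\nu}$ gives $\Lambda_1=\infty$.

### B. Independence of the Three Obstructions

The last three rules show that no condition in Theorem 2 can be dropped.

1) Using sample $k$ exactly $k$ times in a row gives $L=\infty$ and $B=D=1$.
2) Schedule (7) has $L=1$, $B=\infty$, and $D=2$. Indeed, a left child lies in its parent's block, and no later sample is replayed between the two. So a left child has no right child.
3) For the last rule, set $\tau_1(k)=2k$. Split the samples into blocks of sizes $2^d-1$, and arrange each block as a complete binary tree in breadth-first order. On later odd steps, replay each tree once more, in the order left subtree, root, right subtree. Then $L=2$, $B=1$, and $D=\infty$.

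## VI. Conclusion

Experience replay does not automatically inherit the convergence theorem of minimax Q learning. For the data-independent rules studied here, condition (3) is the exact boundary under square-summable clock rates. Under count rates, predetermined schedules have exactly three obstructions, while uniform sampling from a predetermined memory has one. The coin game has a single decision maker, so these boundaries also hold for single-agent Q-learning.

The failures are asymptotic. A schedule that uses samples only within a bounded delay has finite $L$, $B$, and $D$, and is safe. The rates constructed in Theorem 1 need not be monotone, and the attacks on order require an opponent who knows the schedule. We have not classified general randomized rules under count rates, nor rules that inspect the data, such as prioritized replay.

## Appendix

We use three standard martingale facts [22].

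*(A1) Azuma–Hoeffding Inequality:* Let $|\xi_k|\le1$ be martingale differences. Let $h_k\in\{0,1\}$ be predictable, with $\sum_kh_k\le v$. Then $\mathbb P(|\sum_kh_k\xi_k|>x)\le2e^{-x^2/(2v)}$.

*(A2) Strong Law:* Let $d_t$ be martingale differences whose conditional variances are at most bounded predictable variables $v_t$. Put $M_t=\sum_{u\le t}v_u$. For every $\theta>1/2$, a.s., $\sum_{u\le t}d_u=O(1+M_t^\theta)$. This follows by partial summation from the convergence of the $L^2$-bounded martingale $\sum_td_t/(1+M_t)^\theta$.

*(A3) Lévy's Borel–Cantelli Lemma:* A sum of adapted $[0,1]$-valued variables diverges a.s. on the event that the sum of their conditional means diverges.

## References

[1] L. S. Shapley, "Stochastic games," *Proc. Nat. Acad. Sci. USA*, vol. 39, no. 10, pp. 1095–1100, 1953.

[2] M. L. Littman, "Markov games as a framework for multi-agent reinforcement learning," in *Proc. ICML*, 1994, pp. 157–163.

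[3] T. Jaakkola, M. I. Jordan, and S. P. Singh, "On the convergence of stochastic iterative dynamic programming algorithms," *Neural Comput.*, vol. 6, no. 6, pp. 1185–1201, 1994.

[4] C. Szepesvári and M. L. Littman, "A unified analysis of value-function-based reinforcement-learning algorithms," *Neural Comput.*, vol. 11, no. 8, pp. 2017–2060, 1999.

[5] L.-J. Lin, "Self-improving reactive agents based on reinforcement learning, planning and teaching," *Mach. Learn.*, vol. 8, pp. 293–321, 1992.

[6] V. Mnih *et al.*, "Human-level control through deep reinforcement learning," *Nature*, vol. 518, pp. 529–533, 2015.

[7] Y. Zhu and D. Zhao, "Online minimax Q network learning for two-player zero-sum Markov games," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 33, no. 3, pp. 1228–1241, 2022.

[8] L. Szlak and O. Shamir, "Convergence results for Q-learning with experience replay," 2021, *arXiv:2112.04213*.

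[9] L. Szlak and O. Shamir, "Replay for safety," 2021, *arXiv:2112.04229*.

[10] S. Di-Castro Shashua, S. Mannor, and D. Di Castro, "Analysis of stochastic processes through replay buffers," in *Proc. ICML*, 2022.

[11] N. Agarwal, S. Chaudhuri, P. Jain, D. Nagaraj, and P. Netrapalli, "Online target Q-learning with reverse experience replay: Efficiently finding the optimal policy for linear MDPs," in *Proc. ICLR*, 2022.

[12] N. Jiang, J. Li, and Y. Xue, "A tighter convergence proof of reverse experience replay," 2024, *arXiv:2408.16999*.

[13] N. Littlestone, "Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm," *Mach. Learn.*, vol. 2, pp. 285–318, 1988.

[14] S. Ben-David, D. Pál, and S. Shalev-Shwartz, "Agnostic online learning," in *Proc. COLT*, 2009.

[15] O. Ben-Eliezer and E. Yogev, "The adversarial robustness of sampling," in *Proc. PODS*, 2020.

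[16] A. Rakhlin, K. Sridharan, and A. Tewari, "Sequential complexities and uniform martingale laws of large numbers," *Probab. Theory Related Fields*, vol. 161, pp. 111–153, 2015.

[17] N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev, "Adversarial laws of large numbers and optimal regret in online classification," in *Proc. STOC*, 2021.

[18] M. J. Wainwright, "Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning," 2019, *arXiv:1905.06265*.

[19] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York, NY, USA: Springer, 1978.

[20] L. Mirsky, "A dual of Dilworth's decomposition theorem," *Amer. Math. Monthly*, vol. 78, no. 8, pp. 876–877, 1971.

[21] P. Erdős and A. Rényi, "On a new law of large numbers," *J. Analyse Math.*, vol. 23, pp. 103–111, 1970.

[22] D. Williams, *Probability with Martingales*. Cambridge, U.K.: Cambridge Univ. Press, 1991.
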